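# On the Existence of Unconditionally Convergent Splitting Methods for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Saddle point problem, Shift-HSS splitting, Unconditional convergence, Coupled solves, Minimal memory.

**Abstract.** We determine which inner solves make an unconditionally convergent splitting of a nonsymmetric saddle point matrix possible. The diagonal blocks are sums of pieces, and a family of possibly overlapping sets prescribes which pieces may be coupled in one solve. A solve inverts a polynomial in the pieces of a diagonal block, or a saddle point matrix with such polynomials on its diagonal. Among stationary linear methods with problem-independent coefficients, an unconditionally convergent splitting exists if and only if every term of the matrix can be assigned to its block row or block column so that the terms assigned to each row and each column may be coupled. This holds whatever the finite number of solves and products per step. We give the corresponding exact criterion for methods that store additional vectors. In particular, separate solves with the symmetric, skew-symmetric and constraint parts suffice when the (2,2) block is zero. They do not suffice when that block is an arbitrary positive semidefinite matrix which is also treated separately.

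## Introduction

We study the linear system

$$
Kx=\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}=b. \tag{1}
$$

Here $A\in\mathbb R^{n\times n}$ has positive definite symmetric part $H$ and skew-symmetric part $S$, the matrix $C\in\mathbb R^{m\times m}$ is symmetric positive semidefinite, and $\ker B\cap\ker C=\{0\}$. Then $K$ is nonsingular. Applications are surveyed in [1].

Since the HSS method of Bai, Golub and Ng [2], a main aim has been to find splittings $K=M-N$ that have cheap inner solves and converge without any condition on the parameters. The standard examples couple some of $H,S,B,C$ in one solve. Benzi and Golub [3] couple $S$ with $B$, Pan, Ng and Bai [4] couple $H$ with $S$, and the shift-splitting [5] solves with a shift of all of $K$. For $C=0$, Huang and Su [6] proposed the generalized shift-HSS (GSFHSS) splitting

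$$
M=\frac12\begin{pmatrix}\frac1\alpha(\alpha I+H)(\alpha I+S)&B\\-B^T&\beta I\end{pmatrix},
$$

and proved convergence under an inequality that involves eigenvectors of the iteration matrix.

These works examine one splitting at a time. We ask instead: given the solves that one can afford, can any unconditionally convergent method be built from them? Theorem 2.1 answers this for every decomposition of $A$ and $C$ into pieces as described below, and every family of permitted couplings. For separate solves and no additional storage, the criterion is a count. The matrix $K$ has two block rows and two block columns, and each can take care of one term. This is enough for $H,S,B,-B^T$, but not for these together with $C$.

The closest earlier results concern monotone operators. Ryu [7] proved that three maximal monotone operators admit no resolvent splitting on a single vector. Malitsky and Tam [8] showed that $p$ operators need $p-1$ vectors if each resolvent is used once per step. This was extended to primal-dual methods in [9] and to forward evaluations in [10], again with one evaluation of each monotone operator. In all these results each solve involves a single operator, and the obstruction is that the fixed points cannot encode the solution. For (1), with products allowed, Richardson's iteration already encodes the solution. Our obstruction is one of stability, and it covers overlapping coupled solves used any number of times.

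The proof uses realizations of noncommutative rational functions [11]. The link between determinants, invariant subspaces and factorization behind Lemmas 2.1 and 2.4 comes from Klep and Volčič [12] and Helton, Klep and Volčič [13]; we prove the forms that we need. The main new step is Lemma 2.6. We do not treat convergence rates, Krylov acceleration, or parameters computed from the matrices.

## On the Existence of Unconditionally Convergent Iteration Methods

Write

$$
A=A_1+\dots+A_p,\qquad C=C_1+\dots+C_q,
$$

where $q=0$ means $C=0$. The *pieces* are the $A_i$, the $C_j$ and $B$. Each $A_i$ is declared in advance to be either symmetric positive semidefinite or skew-symmetric, and at least one is symmetric. Each $C_j$ is symmetric positive semidefinite. A problem of any dimensions $n,m$ is *admissible* if its pieces are as declared and the assumptions on (1) hold. For $q\ge1$ this allows $B$ to be rank deficient.

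Fix a family of sets of pieces, called *solvable*, which contains all singletons and is closed under taking subsets. For a solvable set $F$, let $P$ be any real noncommutative polynomial in the $A_i\in F$, and $Q$ any such polynomial in the $C_j\in F$. A *solve* is $P^{-1}$, or $Q^{-1}$, or, if $B\in F$, a block of the inverse of

$$
G=\begin{pmatrix}P&B\\-B^T&Q\end{pmatrix}. \tag{2}
$$

The inverted matrix must be nonsingular for every admissible problem. For example, $(\beta I+\alpha^{-1}B^TB)^{-1}$ is a solve for $F=\{B\}$, and twice the GSFHSS matrix has the form (2) with $F=\{H,S,B\}$.

A *method with memory* $(r,s)$ is an iteration

$$
y^{k+1}=Ty^k+Ub,\qquad x^k=Vy^k+Wb,\qquad y^k\in(\mathbb R^n)^r\times(\mathbb R^m)^s. \tag{3}
$$

Each block of $T,U,V,W$ is a finite real linear combination of conformable products of identities, pieces, $B^T$ and solves. The formulas are the same for all admissible problems. Storage within a step is unrestricted, so a periodic sequence of steps counts as one step. A *splitting iteration* is the case $r=s=1$, $y^k=x^k$, $T=I-M^{-1}K$, $U=M^{-1}$.

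The method is *consistent* if, for every admissible problem, $I-T$ is nonsingular and

$$
W+V(I-T)^{-1}U=K^{-1}. \tag{4}
$$

It is *unconditionally convergent* if, in addition, $\rho(T)<1$ for every admissible problem.

An $(r,s)$-*cover* is a list of $r+1$ solvable sets containing no $C_j$ (sets of the first kind) and $s+1$ solvable sets containing no $A_i$ (sets of the second kind), in which every $A_i$ and every $C_j$ occurs at least once and $B$ occurs at least twice. Empty and repeated sets are allowed.

We shall show that covers characterize unconditional convergence. For the necessity part, fix a consistent method with $r,s\ge1$.

**Coordinates.** Put $a_i=1$ if $A_i$ is symmetric and $a_i=0$ otherwise. If $q\ge1$, take $n=m$ and write

$$
A_i=a_iI+X_{A_i},\qquad B=X_B,\qquad B^T=X_{B^T},\qquad C_j=I+X_{C_j}.
$$

We call the subscripts *letters*. They form three classes $\mathcal A$, $\mathcal B=\{B,B^T\}$ and $\mathcal C$. Each letter $i$ has a block position $(\operatorname{row}i,\operatorname{col}i)$ in $K$.

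We let the $X_i$ be independent complex $n\times n$ matrices. Since $X=0$ is admissible, $T,U,V,W$ are rational functions of $X$ defined near $0$. Call $X$ *physical* if $X_i$ is Hermitian for symmetric pieces, skew-Hermitian for skew-symmetric pieces, and $X_{B^T}=X_B^*$. Under $\mathbb C^n\cong\mathbb R^{2n}$, every small physical $X$ is an admissible real problem. The physical tuples form a real subspace whose complex span is the whole space. By the identity theorem, (4) holds for all small complex $X$.

If $q=0$, we use instead the pieces $(a_iI+X_{A_i})\oplus a_i$, with $m=1$ and $B$ the last unit vector. All matrices then decompose as direct sums, and we keep the first summand. On it, $K$ reduces to $A$, the matrix $G$ reduces to $P$, and $T$ has $r\times r$ blocks. Everything below applies with the letters of $\mathcal B$ and $\mathcal C$ omitted.

**Modules.** A *module* over a field is a finite-dimensional space $\mathcal V=\bigoplus_i\mathcal V_i$, indexed by the letters, together with a linear map $N$ on $\mathcal V$. Let $E_i$ be the projection onto $\mathcal V_i$, and put

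$$
\Pi_a=\sum_{\operatorname{row}i=a}E_i\quad(a=1,2),\qquad E_{\mathcal S}=\sum_{i\in\mathcal S}E_i\quad(\mathcal S=\mathcal A,\mathcal B,\mathcal C).
$$

A subspace is *graded* if it is invariant under all $E_i$, and is a *submodule* if it is also invariant under $N$. "Factor" always means composition factor. A module is *trivial* if it has dimension one and $N=0$.

The *compression* to a class $\mathcal S$ is the module $E_{\mathcal S}\mathcal V$ with map $E_{\mathcal S}NE_{\mathcal S}$. A module is *regular* if its compressions to $\mathcal A$ and $\mathcal C$ have no trivial factor and the map of its compression to $\mathcal B$ is nonsingular. It is *local* if the letters with $\mathcal V_i\ne0$ belong to pieces of one solvable set. Both properties pass to submodules and quotients.

**Realizations.** Give a block row or column type 1 or 2 according as its size in (1) or (3) is $n$ or $m$. A *realization* of a block matrix function $\Theta$ consists of a complex module and constant matrices $\Phi,\Psi,D$ such that, for all $n$ and all small $X$,

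$$
\Theta(X)=D+\Psi\Delta(I-N\Delta)^{-1}\Phi,\qquad \Delta=\Delta(X)=\sum_iE_i\otimes X_i. \tag{5}
$$

Constant matrices are tacitly tensored with $I_n$. We also require that $D$ connect only coordinates of equal type, and that the range of $\Psi\Pi_a$ lie in the coordinates of type $a$.

Each piece, and $B^T$, is realized on a trivial module. Sums are realized on direct sums. If $\Theta,\Theta'$ have the data $(N,\Phi,\Psi,D)$ and $(N',\Phi',\Psi',D')$, then $\Theta\Theta'$ has the data

$$
\begin{pmatrix}N&\Phi\Psi'\\0&N'\end{pmatrix},\qquad \begin{pmatrix}\Phi D'\\ \Phi'\end{pmatrix},\qquad \begin{pmatrix}\Psi&D\Psi'\end{pmatrix},\qquad DD'.
$$

If $D$ is nonsingular, $\Theta^{-1}$ has the data

$$
N-\Phi D^{-1}\Psi,\qquad \Phi D^{-1},\qquad -D^{-1}\Psi,\qquad D^{-1}. \tag{6}
$$

These operations preserve the requirement on types. The factors of a sum or product are those of the two operands together.

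**Lemma 2.1.** Let $P$ be a noncommutative polynomial in the $X_i$ with $i\in\mathcal A$, or in those with $i\in\mathcal C$, and let $P(0)\ne0$. Then $P^{-1}$ has a realization, on the letters of $P$, without trivial factors.

**Proof.** Sums and products give a realization of $P$ all of whose factors are trivial. Pass to the submodule generated by the vector $\Phi$, and then to the quotient by the largest submodule in $\ker\Psi$. This does not change $P$. Now no proper submodule contains $\Phi$, and no nonzero submodule lies in $\ker\Psi$. A composition series $0=\mathcal V^0\subset\mathcal V^1\subset\cdots$ satisfies $N\mathcal V^{l+1}\subset\mathcal V^l$.

Suppose that $N^\times=N-\Phi D^{-1}\Psi$ has a trivial factor. Then there are graded subspaces $Y_1\subsetneq Y_2$ with $N^\times Y_2\subset Y_1$. Take the largest $l$ with $Y_2\cap\mathcal V^l=0$, and a nonzero $y\in Y_2\cap\mathcal V^{l+1}$ lying in a single $\mathcal V_i$.

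If $\Psi y=0$, then $Ny=N^\times y\in Y_2\cap\mathcal V^l=0$, so $y$ spans a submodule in $\ker\Psi$. Hence $\Psi y\ne0$, and $Ny-N^\times y=\Phi D^{-1}\Psi y$ gives $\Phi\in Y_1+\mathcal V^l$. Since $NY_1\subset Y_1+\mathbb C\Phi$, the space $Y_1+\mathcal V^l$ is a submodule for $N$ containing $\Phi$. It therefore equals $\mathcal V$, and

$$
\dim Y_1\ge\dim\mathcal V-\dim\mathcal V^l\ge\dim Y_2,
$$

a contradiction. □

**Lemma 2.2.** Each of $T,U,V,W$ has a realization in which every nontrivial factor is regular and local.

**Proof.** It suffices to realize each solve on a regular local module. For $P^{-1}$ and $Q^{-1}$ this is Lemma 2.1. Realize $G$ on the direct sum of the modules of $P$ and $Q$ used in that proof and the trivial modules of $B$ and $B^T$. Its constant term is the nonsingular matrix $\operatorname{diag}(P(0),Q(0))$. By (6), the compressions of the module of $G^{-1}$ to $\mathcal A$ and $\mathcal C$ are the modules of $P^{-1}$ and $Q^{-1}$. Its compression to $\mathcal B$ is an antidiagonal $2\times2$ matrix with entries $\pm1/P(0)$ and $\pm1/Q(0)$. □

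From now on, $(N,\Phi,\Psi,D)$ denotes such a realization of $T$ on the space $\mathcal V$. Put

$$
N(z)=N+\Phi(zI-D)^{-1}\Psi .
$$

By consistency, $1$ is not an eigenvalue of $D$. By (6), $N(1)$ is the map in a realization of $(I-T)^{-1}$, while $N(\infty)=N$. Sylvester's determinant identity gives the identity of rational functions

$$
\det(zI-T(X))=\det(zI-D)^n\,\frac{\det(I-N(z)\Delta)}{\det(I-N\Delta)}. \tag{7}
$$

Next realize $K$ with one dimension for each letter and with zero map. Formula (6) realizes $K^{-1}$ on a module $\mathcal J$ whose map $J$ has $J_{ji}\ne0$ exactly when $\operatorname{col}j=\operatorname{row}i$. The directed graph of $J$ is strongly connected. Hence $\mathcal J$ is simple and nontrivial, and

$$
\dim\mathcal J_i=1\ \text{ for every letter } i,\qquad \operatorname{rank}(J\Pi_a)\le1\quad(a=1,2). \tag{8}
$$

**Lemma 2.3.** Either $\mathcal J$ is local, or it is a factor of $(\mathcal V,N(1))$.

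**Proof.** Let $\Phi',\Psi'$ belong to the realization of $K^{-1}$ on $\mathcal J$; both are nonzero. The left side of (4) gives another realization, with data $\Phi'',\Psi''$ on a module $\mathcal V''$. Its factors are those of the modules of $U,V,W$ and those of $N(1)$.

The two power series (5) agree in every matrix size, so their coefficients agree. As $\sum_iE_i=I$, we have $\Psi'w\Phi'=\Psi''w\Phi''$ for every word $w$ in the projections and the module map.

Let $Z\subset\mathcal J\oplus\mathcal V''$ be the submodule generated by all pairs $(\Phi'\xi,\Phi''\xi)$. It projects onto $\mathcal J$, because $\mathcal J$ is simple. The submodule $Z\cap\mathcal J$ is annihilated by $\Psi'$, so it is zero and $Z$ embeds in $\mathcal V''$. Thus $\mathcal J$ is a factor of $\mathcal V''$, and Lemma 2.2 finishes the proof. □

For a piece $\pi$, let $I_\pi$ be its set of letters; it has two elements for $\pi=B$ and one otherwise. Define

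$$
X_i(t)=X_i+t\,\xi_i\eta_i^T\quad(i\in I_\pi),\qquad X_i(t)=X_i\quad(i\notin I_\pi).
$$

For a module with map $N'$, let $\delta_\pi(N')$ be its total dimension at the letters of $I_\pi$, minus the number of its trivial factors at these letters.

**Lemma 2.4.** Over any field containing $\mathbb C$, the polynomial $\det(I-N'\Delta(X(t)))$ has degree at most $\delta_\pi(N')$ in $t$. For all large $n$, the coefficient of $t^{\delta_\pi(N')}$ is a nonzero polynomial in $X,\xi,\eta$.

**Proof.** The determinant is multiplicative over the factors, and a trivial factor contributes $1$. So assume that the module is simple and $N'\ne0$. With $\Delta=\Delta(X)$, the determinant equals $\det(I-N'\Delta)\det(I-t\Omega)$, where $\Omega$ has order $\delta_\pi(N')$ and blocks

$$
\Omega_{ij}=(E_i\otimes\eta_i^T)(I-N'\Delta)^{-1}N'(E_j\otimes\xi_j),\qquad i,j\in I_\pi .
$$

This proves the degree bound.

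The algebra generated by $N'$ and the $E_i$ is finite-dimensional and has a faithful simple module. By Wedderburn's theorem it is simple, so the ideal generated by $N'$ contains the identity. Hence, for some $\ell$ and scalars $c_{i,w}$,

$$
E_i=\sum_{w}c_{i,w}\,E_iN'E_{w_1}N'\cdots E_{w_k}N'E_i ,
$$

where $w=w_1\cdots w_k$ runs over the words in the letters with $0\le k\le\ell$.

Consider the space with basis $(w,j)$, where $|w|\le\ell$ and $j\in I_\pi$. Let $X_i$ send $(w,j)$ to $(iw,j)$, or to zero if $|w|=\ell$. Let $\xi_j=(\emptyset,j)$, and let $\eta_i^T$ take the value $c_{i,w}$ on $(w,i)$ and zero on $(w,j)$ for $j\ne i$. Then $N'\Delta$ is nilpotent and $\Omega=I$, so the coefficient is $\pm1$ at this point. Padding with zeros handles larger $n$. □

**Lemma 2.5.** Suppose that $N(z)$, regarded over the field $\mathbb C(z)$, has fewer trivial factors than $N$. Then for some piece $\pi$ there is a family $X(t)$, admissible for all $t\ge0$, with $\rho(T(X(t)))\to\infty$ as $t\to\infty$.

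**Proof.** Some piece has $\delta_\pi(N(z))>\delta_\pi(N)$. By Lemma 2.4, we can fix $n$ and a number $z_0$ outside the spectrum of $D$ such that the coefficient of $t^{\delta_\pi(N(z))}$ in $\det(I-N(z_0)\Delta(X(t)))$ is a nonzero polynomial in $X,\xi,\eta$.

Restrict $X$ to be physical. Take $\eta=\bar\xi$ if $\pi$ is symmetric, and $\eta=\sqrt{-1}\,\bar\xi$ if it is skew-symmetric. If $\pi=B$, take $\xi_{B^T}=\bar\eta_B$ and $\eta_{B^T}=\bar\xi_B$. These conditions define a real subspace whose complex span is the whole parameter space. So the coefficient is nonzero at some such point with $X$ arbitrarily small.

For this point, $X(t)$ is admissible for all $t\ge0$. At $z=z_0$, the denominator in (7) is a nonzero polynomial in $t$ of lower degree than the numerator. Thus $|\det(z_0I-T(X(t)))|\to\infty$. Since the order of $T$ is fixed, its spectral radius tends to infinity. □

The next lemma compares $N(1)$, which contains the linear system, with $N(\infty)$, which contains the solves.

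**Lemma 2.6.** Suppose that $\mathcal J$ is a factor of $N(1)$, and that $N(z)$ over $\mathbb C(z)$ has at least as many trivial factors as $N$. Then an $(r,s)$-cover exists.

**Proof.** *Step 1: removing the trivial factors.* For a subspace $Y$ of $\mathcal V\otimes\mathbb C(z)$ and $\zeta\in\{1,\infty\}$, let $Y(\zeta)$ be the set of values at $\zeta$ of the vectors of $Y$ that have no pole there. Over the local ring at $\zeta$, these vectors form a direct summand of all vectors without a pole, so $\dim Y(\zeta)=\dim Y$. If $Y$ is a submodule for $N(z)$, then $Y(\zeta)$ is a submodule for $N(\zeta)$.

A composition series for $N(z)$ thus gives a chain of submodules at $1$ and another at $\infty$, and trivial quotients remain trivial. By the Jordan–Hölder theorem, the series has consecutive terms $Y\subset Y'$ with nontrivial quotient, and there are submodules for $N(1)$ with

$$
Y(1)\subset Z_1\subset Z_2\subset Y'(1),\qquad Z_2/Z_1\cong\mathcal J .
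$$

At $\infty$, the trivial quotients of the series already account for all trivial factors of $N$. By Lemma 2.2, every factor of $Y'(\infty)/Y(\infty)$ is therefore regular and local.

*Step 2: a bound from the memory.* For $l=1,2$, let $\Gamma_l$ be the image in $Y'/Y$ of the polynomial vectors $y\in Y'$ with $y(1)\in Z_l$. These are graded complex subspaces. By clearing denominators, every element of $Y'(1)$ is the value of a polynomial vector in $Y'$. Since $Y(1)\subset Z_1$, evaluation at $1$ identifies $\Gamma_2/\Gamma_1$ with $\mathcal J$ as a graded space.

Put $r_1=r$ and $r_2=s$. We claim that

$$
\dim_{\mathbb C}\bigl(N(z)\Pi_a\Gamma_2+\Gamma_1\bigr)/\Gamma_1\le r_a+1\qquad(a=1,2). \tag{9}
$$

Let $y\in Y'$ be a polynomial vector with $y(1)\in Z_2$, and write $\Psi\Pi_ay=\sum_lc_lz^l$. Division by $zI-D$ leaves the remainder $\sum_lD^lc_l$, which lies in the coordinates of type $a$. Its vanishing imposes at most $r_a$ linear conditions on $y$, and it makes $N(z)\Pi_ay$ a polynomial vector in $Y'$. By (8), at most one more condition ensures $N(1)\Pi_ay(1)\in Z_1$. Under these conditions, the class of $N(z)\Pi_ay$ lies in $\Gamma_1$. This proves (9).

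*Step 3: a filtration at infinity.* Let $\mathcal L$ be the image in $Y'/Y$ of the vectors of $Y'$ without a pole at $\infty$. Evaluation gives an isomorphism of modules

$$
\mathcal L/z^{-1}\mathcal L\cong Y'(\infty)/Y(\infty).
$$

Lift a composition series of this module and multiply it by all integer powers of $z$. We obtain an increasing chain $(\mathcal L_k)_{k\in\mathbb Z}$ of graded complex subspaces, invariant under $N(z)$, whose union is $Y'/Y$. Each quotient $\mathcal R_k=\mathcal L_k/\mathcal L_{k-1}$ is a regular local module; denote its map by $N_k$.

In a fixed basis of $Y'/Y$, the coordinates of the vectors of $\Gamma_2$ have a common denominator, and those of the vectors of $\mathcal L$ have poles of bounded order at $\infty$. Hence $\Gamma_2\cap\mathcal L_k=0$ for all sufficiently negative $k$.

Let $\Lambda_l^k$ be the image of $\Gamma_l\cap\mathcal L_k$ in $\mathcal R_k$. The graded spaces $\Lambda_2^k/\Lambda_1^k$ are the successive quotients of the induced filtration of $\Gamma_2/\Gamma_1$. By (8), each letter occurs in exactly one of them, with dimension one. We call this $k$ the *level* of the letter. Put

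$$
e_k^a=\dim\bigl(N_k\Pi_a\Lambda_2^k+\Lambda_1^k\bigr)/\Lambda_1^k .
$$

For each $k$, choose $e_k^a$ vectors $y\in\Gamma_2\cap\mathcal L_k$ for which the classes of $N(z)\Pi_ay$ in $\mathcal R_k$ are independent modulo $\Lambda_1^k$. All the vectors $N(z)\Pi_ay$ so obtained are independent modulo $\Gamma_1$. Indeed, a relation would reduce, at the largest $k$ involved, to a relation modulo $\Lambda_1^k$. So (9) gives

$$
\sum_ke_k^1\le r+1,\qquad \sum_ke_k^2\le s+1. \tag{10}
$$

*Step 4: the cover.* If a letter of $\mathcal A$ has level $k$, then $e_k^1\ge1$. Otherwise $E_{\mathcal A}N_kE_{\mathcal A}$ would map $E_{\mathcal A}\Lambda_2^k$ into its proper graded subspace $E_{\mathcal A}\Lambda_1^k$, and the compression of $\mathcal R_k$ to $\mathcal A$ would have a trivial factor. In the same way, $e_k^2\ge1$ if a letter of $\mathcal C$ has level $k$.

If exactly $d$ letters of $\mathcal B$ have level $k$, the nonsingularity of the compression to $\mathcal B$ gives

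$$
e_k^1+e_k^2\ \ge\ \dim E_{\mathcal B}N_kE_{\mathcal B}\Lambda_2^k-\dim E_{\mathcal B}\Lambda_1^k=d .
$$

Let $F_k$ be the set of pieces having a letter of level $k$. It is solvable because $\mathcal R_k$ is local. Take $e_k^1$ copies of $F_k$ with the $C_j$ removed as sets of the first kind, and $e_k^2$ copies of $F_k$ with the $A_i$ removed as sets of the second kind. If $q\ge1$, every $A_i$ and $C_j$ occurs, and $B$ occurs at least twice. If $q=0$, every $A_i$ occurs, and we take $\{B\},\{B\}$ as the sets of the second kind. By (10) and $s\ge1$, adding empty sets gives an $(r,s)$-cover. □

**Theorem 2.1.** Let $r,s\ge1$. An unconditionally convergent method (3) with memory $(r,s)$ exists if and only if an $(r,s)$-cover exists. When $r=s=1$, the method can be taken to be a splitting iteration.

If there is no cover, then for every consistent method with memory $(r,s)$ there are an admissible problem, a piece, and a matrix $Z$ of rank at most two with the following property. Adding $tZ$ to that piece gives an admissible problem for every $t\ge0$, and $\rho(T)\to\infty$ as $t\to\infty$.

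**Proof.** Suppose there is no cover, and fix a consistent method. If $\mathcal J$ were local, then all pieces (for $q=0$, all the $A_i$) would form a solvable set, and a cover would exist. So $\mathcal J$ is a factor of $N(1)$ by Lemma 2.3. By Lemma 2.6, $N(z)$ has fewer trivial factors than $N$, and Lemma 2.5 applies. A complex matrix of rank one has real rank two. This proves the last assertion and the necessity.

Conversely, suppose a cover exists. After deleting elements, each $A_i$ and $C_j$ occurs exactly once and $B$ exactly twice. Number the sets of the first kind $F_0,\dots,F_r$ and those of the second kind $F_0',\dots,F_s'$, so that the pair containing $B$ is $(F_0,F_1)$, $(F_0',F_1')$ or $(F_0,F_0')$. Let $A_{(k)}$ be the sum of the $A_i\in F_k$, and $C_{(k)}$ the sum of the $C_j\in F_k'$. Then (1) is equivalent to the nonsingular system $\hat Ky=\hat b$ given by

$$
\begin{aligned}
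(A_{(0)}+A_{(1)})u+\sum_{k=2}^ru_k+Bv&=f,&\qquad A_{(k)}u-u_k&=0\quad(2\le k\le r),\\
-B^Tu+(C_{(0)}+C_{(1)})v+\sum_{k=2}^sv_k&=g,&\qquad C_{(k)}v-v_k&=0\quad(2\le k\le s).
\end{aligned}
$$

Attach $F_0$ to the block row of $f$, attach $F_1$ to the block column of $u$, and for $k\ge2$ attach $F_k$ to the block row defining $u_k$. Attach the $F_k'$ likewise, using $g$, $v$ and $v_k$. Each $A_i$ and $C_j$ lies in the row or column attached to its set, and we assign it there.

The term $B$ lies in the row of $f$ and the column of $v$. The term $-B^T$ lies in the row of $g$ and the column of $u$. In each of the three cases, these two terms can be assigned to the two rows or columns whose sets contain $B$.

Let $L$ and $R$ be block diagonal, with blocks

$$
L_a=\Bigl(I+\sum_{X\text{ assigned to row }a}XX^T\Bigr)^{-1},\qquad R_a=\Bigl(I+\sum_{X\text{ assigned to column }a}X^TX\Bigr)^{-1}.
$$

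These are permitted solves, because $A_i^T=\pm A_i$ and the diagonal blocks of $G^{-1}$ are $(P+BQ^{-1}B^T)^{-1}$ and $(Q+B^TP^{-1}B)^{-1}$.

For a term $X$ assigned to row $a$ we have $L_aXX^TL_a\le L_a\le I$, so $\|L_aX\|_2\le1$. Similarly, $\|XR_a\|_2\le1$ for a term assigned to column $a$. Also $\|L\|_2,\|R\|_2\le1$. Hence $\tilde K=L\hat KR$ has norm at most $\nu$, the number of terms of $\hat K$ including the terms $\pm I$. This number does not depend on the problem. The iteration

$$
y^{k+1}=y^k+\nu^{-2}R^2\hat K^TL^2(\hat b-\hat Ky^k) \tag{11}
$$

has memory $(r,s)$ and iteration matrix $R(I-\nu^{-2}\tilde K^T\tilde K)R^{-1}$. Since $\tilde K$ is nonsingular, all its eigenvalues lie in $[0,1)$. For $r=s=1$ we have $\hat K=K$, and (11) is a splitting iteration. □

## On the Shift-HSS Splitting with Separate Solves

We now apply the criterion to the decompositions in common use.

**Corollary 3.1.** The following hold for methods of the form (3), with $r,s\ge1$.

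(a) Let $C=0$, and let $\tau$ be the least number of solvable sets that cover $A_1,\dots,A_p$. Unconditional convergence is possible exactly when $r\ge\tau-1$. In particular, coupling these pieces with $B$ never lowers the required memory.

(b) If only singletons are solvable, unconditional convergence is possible exactly when $r\ge p-1$, $s\ge q-1$ and $r+s\ge p+q$.

(c) For the pieces $H,S,B,C$, an unconditionally convergent splitting iteration exists exactly when at least one of $\{H,S\}$, $\{H,B\}$, $\{S,B\}$, $\{B,C\}$ is solvable.

**Proof.** In (a), two copies of $\{B\}$ serve as sets of the second kind. In (b), the $A_i$ need $p$ sets of the first kind, the $C_j$ need $q$ of the second kind, and $B$ needs two more of either kind. In (c), five occurrences must fit into four sets, so one set contains a listed pair. Conversely, each listed pair extends to a cover by three singletons. □

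The criterion cannot be reduced to merging pieces into disjoint groups. For $p=q=2$, the list $\{A_1,B\},\{A_2\};\ \{B,C_1\},\{C_2\}$ is a $(1,1)$-cover. If the only solvable sets are the singletons and one of these two overlapping pairs, there is no $(1,1)$-cover.

Iteration (11) uses normal equations and is meant only to prove existence. For the setting of [6] there is a simpler method, with one solve each for $H$, $S$ and the constraint. It combines a Douglas–Rachford step with a multiplier update, in the manner of primal-dual splittings such as [9].

**Theorem 3.1.** Under the assumptions on (1), the splitting iteration with

$$
M=\begin{pmatrix}\frac1\alpha(\alpha I+H)(\alpha I+S)&\frac1\alpha(2\alpha I+H)B\\[2pt]0&\beta I+C+\frac1\alpha B^TB\end{pmatrix}
$$

converges for all $\alpha,\beta>0$.

**Proof.** Put $Q_0=\beta I+\alpha^{-1}B^TB$. One step $(u,v)\mapsto(u^+,v^+)$ can be written as

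$$
\begin{aligned}
(Q_0+C)(v^+-v)&=g+B^Tu-Cv,\\
(\alpha I+H)\hat u&=(\alpha I-S)u-Bv^++f,\\
(\alpha I+S)u^+&=Su+\alpha\hat u-B(v^+-v).
\end{aligned}
$$

Indeed, eliminating $\hat u$ gives $M(x^+-x)=b-Kx$. Let $b=0$, and put

$$
d=\hat u-u,\qquad e=v^+-v,\qquad w=(\alpha I+S)u+Bv .
$$

Then $w^+=w+\alpha d$ and $B^Tu=Q_0e+Cv^+$. Multiplying the second equation by $\hat u^T$ and using $u^TSu=0$, we obtain

$$
\hat u^TH\hat u+(v^+)^TCv^+=-\alpha\|d\|^2-d^Tw-d^TBe-e^TQ_0v^+ .
$$

The positive definite quadratic form $\mathcal E(x)=\alpha^{-1}\|w\|^2+v^TQ_0v$ therefore satisfies

$$
\begin{aligned}
\mathcal E(x^+)-\mathcal E(x)&=2d^Tw+\alpha\|d\|^2+2e^TQ_0v^+-e^TQ_0e\\
&=-2\hat u^TH\hat u-2(v^+)^TCv^+-\beta\|e\|^2-\alpha^{-1}\|\alpha d+Be\|^2 .
\end{aligned}
$$

The right side is negative unless $e=0$ and $d=0$. In that case $x^+=x$, so $Kx=0$ and $x=0$. Thus the iteration matrix is a strict contraction in the norm $\mathcal E^{1/2}$. □

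For $C=0$, this splitting keeps the HSS product of the GSFHSS matrix, separates its three solves, and needs no condition on the parameters. For general $C$, its last diagonal block couples $C$ with $B$. By Corollary 3.1(c), no unconditionally convergent splitting iteration of the form (3) can remove this coupling without introducing another.

## References

[1] M. Benzi, G. H. Golub, J. Liesen, Numerical solution of saddle point problems, Acta Numer. 14 (2005) 1–137.

[2] Z.-Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603–626.

[3] M. Benzi, G. H. Golub, A preconditioner for generalized saddle point problems, SIAM J. Matrix Anal. Appl. 26 (2004) 20–41.

[4] J.-Y. Pan, M. K. Ng, Z.-Z. Bai, New preconditioners for saddle point problems, Appl. Math. Comput. 172 (2006) 762–771.

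[5] Y. Cao, J. Du, Q. Niu, Shift-splitting preconditioners for saddle point problems, J. Comput. Appl. Math. 272 (2014) 239–250.

[6] Z.-H. Huang, H. Su, On the generalized shift-HSS splitting methods for nonsingular saddle point problem.

[7] E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. 182 (2020) 233–273.

[8] Y. Malitsky, M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, arXiv:2108.02897.

[9] F. J. Aragón-Artacho, R. I. Boţ, D. Torregrosa-Belén, A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting, arXiv:2202.09665.

[10] M. Morin, S. Banert, P. Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, arXiv:2206.11177.

[11] J. A. Ball, G. Groenewald, T. Malakorn, Structured noncommutative multidimensional linear systems, SIAM J. Control Optim. 44 (2005) 1474–1528.

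[12] I. Klep, J. Volčič, Free loci of matrix pencils and domains of noncommutative rational functions, Comment. Math. Helv. 92 (2017) 105–130.

[13] J. W. Helton, I. Klep, J. Volčič, Geometry of free loci and factorization of noncommutative polynomials, Adv. Math. 331 (2018) 589–626.
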